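# Safe Gift Scaling for Online Search in Imperfect Information Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Online search in imperfect information games is *safe* if it does not increase the exploitability of the blueprint strategy. Safe-1-KLSS achieves this without common knowledge by letting each hand of the searching player spend one *internal gift*, the payoff that the opponent gives up through its mistakes. In practice the gift is doubled, which voids the guarantee. In this paper, we determine how far the gift can be scaled. No fixed factor above one is safe in all games. However, suppose that chance draws the factor $V$ inside the gadget game and shows it only to the opponent. We prove that solving this gadget exactly is safe in every finite two-player zero-sum game with perfect recall if and only if $\Pr(V\ge t)\le 1/t$ for all $t>1$. So doubling on a fair coin is safe, as is a factor that always exceeds one and has infinite mean. We also find the exact worst-case loss of every factor. For the opponent-limited variant OLSS-I, in subgames entered before the opponent has acted, a fixed factor of two is safe when the opponent's gifts are scale mixtures of a uniform distribution. Finally, we study a model in which an unknown fraction of the hands, at least $1/K$, uses the gift. There, we raise the guaranteed share of the best safe gain from $1/K$ to $\Theta(\log\log K/\log K)$, and to $1/2$ for binary decisions. Both bounds are optimal.

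## 1. Introduction

Strong agents for Imperfect Information Games (IIGs) usually compute a *blueprint* strategy offline and refine it by search during play. Classical subgame solving (Burch et al., 2014; Moravčík et al., 2016; Brown & Sandholm, 2017) guarantees that the refinement is no more exploitable than the blueprint. It has to treat all states of a common-knowledge closure together, which is out of reach in large games.

Order-1 Knowledge-Limited Subgame Solving (1-KLSS) (Zhang & Sandholm, 2021) searches only below the current information set, but it is unsafe. Liu et al. (2023) traced the problem to the *internal gift*. When the opponent departs from its best response, it gives up some payoff, and the searching player can afford to lose that much against the departure. Their Safe-1-KLSS divides this allowance among the player's hands. The division is conservative, because some hands never use their share. They therefore multiply the gift by two in their experiments, and they report that moderate factors help while large ones hurt. Their safety theorem covers only the factor one.

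In this paper, we ask how many times the gift can safely be spent. If the searching player knows the factor, the answer is once, on average. We then propose *hidden scaling*, in which the factor is random and only the opponent in the gadget game observes it. The safety condition weakens from $\mathbb E V\le1$ to $\Pr(V\ge t)\le 1/t$, and this condition is exact. The largest safe factor is $V=1/U$ with $U$ uniform on $(0,1)$. It has median two and infinite mean. We also characterize the factors $V\ge1$ that retain any prescribed share of the Safe-1-KLSS margin.

The same analysis gives conditions for a fixed factor to be safe, because variation among the opponent's hands can play the role of the hidden draw. Lastly, we measure what scaling buys when the number of hands that use the gift is unknown. An overview is given in Table 1. All our results are theoretical and concern a single subgame.

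| Scale factor | Safe in all games | Guaranteed share of the margin | Exploitability in Section 7 |
|---|---|---|---|
| $1$ (Safe-1-KLSS) | ✓ | $1$ | $1-1/K$ |
| $2$ (default of Liu et al.) | ✗ | none | $1-2/K$ |
| hidden fair coin on $\{1,2\}$ (ours) | ✓ | $0$ | $1-2/K$ |
| hidden $1+\theta(1/U-1)$ (ours) | ✓ | $1-\theta$ | $(1-\theta)(1-1/K)$ |
| hidden $1/U$ (ours) | ✓ | $0$ | $0$ |

Table 1: Overview of gift scaling, with $\theta\in(0,1]$. The last column refers to a game with $K\ge3$ hands whose blueprint has exploitability 1.

## 2. Notation

Games are two-player and zero-sum with perfect recall. They are finite, except that Section 5 allows the opponent a continuum of hands. Player $P_1$ searches, starting from a blueprint $\sigma_1$. The *exploitability* $e(\sigma_1)$ is the value of the game minus $P_1$'s payoff against a best response.

Let $S$ be a common-knowledge subgame. Its roots are partitioned into information sets $I$ of $P_1$, and also into information sets $J$ of $P_2$. We call both *hands*. Let $\beta(I|J)$ be the probability of $I$ given $J$ under $\sigma_1$ and chance, ignoring roots that $\sigma_1$ and chance never reach. The polytope of $P_1$'s sequence-form strategies below $I$ is $X_I$. For a pure strategy $\tau$ of $P_2$ below $J$, we use two quantities.

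- The *gain* $d_I(x;J,\tau)$ is the change in $P_1$'s expected payoff against $\tau$, given $I$ and $J$, when $x\in X_I$ replaces the blueprint. It is affine in $x$.
- The *internal gift* $R(J,\tau)\ge0$ is the amount by which $\tau$ falls short of a best response to the blueprint, given $J$.

For a choice of $x_I\in X_I$ at every hand, $\sigma_1'$ plays these strategies in $S$ and $\sigma_1$ elsewhere. Throughout, $U$ is uniform on $(0,1)$ and independent of all other variables, and $z^+=\max(z,0)$.

## 3. Previous Subgame Solving

### 3.1. Common-Knowledge and Knowledge-Limited Solving

The opponent's best-response value at $J$ decreases by the *common-knowledge margin*

$$M_{CK}(J)=\min_\tau\Big\{\sum_I\beta(I|J)\,d_I(x_I;J,\tau)+R(J,\tau)\Big\}.$$

Maxmargin solving (Moravčík et al., 2016) maximizes the smallest such margin. The probabilities of reaching the roots sum to at most one. So if every margin is at least $-\epsilon\le0$, exploitability rises by at most $\epsilon$.

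Safe-1-KLSS (Liu et al., 2023) lets each hand separately maximize

$$M_I(x)=\min_{J,\tau}\{d_I(x;J,\tau)+R(J,\tau)\},$$

where $J$ ranges over the hands that intersect $I$. Since $M_{CK}(J)\ge\sum_I\beta(I|J)M_I(x_I)$, we have

$$e(\sigma_1')\le e(\sigma_1)+\max_I\,(-M_I(x_I))^+.\tag{1}$$

Opponent-Limited Subgame Solving (OLSS) from the same paper lets $P_2$ choose among predefined strategies rather than among hands. If $P_2$ has not acted before $S$, the OLSS-I margin is $M_I(x)=\mathbb E_{J|I}\min_\tau\{d_I(x;J,\tau)+R(J,\tau)\}$. In that case exploitability falls by exactly $\sum_J\Pr(J)M_{CK}(J)$, so

$$e(\sigma_1')\le e(\sigma_1)-\sum_I\Pr(I)\,M_I(x_I).\tag{2}$$

### 3.2. Scaled Gifts

Liu et al. (2023, Section 4.3 and Appendix C.2) replace $R$ by $\eta R$, with $\eta=2$ by default. Earlier, Brown & Sandholm (2017) experimented with scaling the gifts from mistakes made before the subgame. Both treat scaling as a heuristic. The later knowledge-limited method of Zhang & Sandholm (2025) also has no general safety guarantee. Kubíček et al. (2026) study the choice among equilibria of a common-knowledge gadget. We know of no safety theorem for factors above one.

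Several of our ingredients are borrowed. A root chance node observed only by the opponent appears in restricted Nash responses (Johanson et al., 2007). Averaging derivatives along a ray is the diagonal formula of Aumann & Shapley (1974). Optimizing such an average to control another objective is the idea of non-oblivious local search (Filmus & Ward, 2014; Zhang et al., 2022). The threshold two is familiar from over-relaxation for quadratic problems (Young, 1971), although our margins need not be quadratic or smooth.

## 4. Safe Gift Scaling

In this section, we first put the margins in a common form and show why a known factor is unsafe. We then introduce hidden scaling and characterize its guarantees.

### 4.1. Revisiting the Scale Factor

**Definition 4.1.** A *local problem* consists of:

- a compact convex set $X$ with a blueprint $x^0\in X$;
- a finite set $Y$ of opponent options and a random opponent signal $\omega$;
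- bounded gains $d_\omega(x,y)$, continuous and concave in $x$, with $d_\omega(x^0,y)=0$;
- gifts $R_\omega(y)\ge0$ with $\min_yR_\omega(y)=0$.

For a finite random variable $V\ge0$ independent of $\omega$, define

$$M^V(x)=\mathbb E\min_{y\in Y}\{d_\omega(x,y)+VR_\omega(y)\}.\tag{3}$$

A *$V$-solution* is a maximizer of $M^V$. We write $M=M^1$ and $M^*=\max_XM$. The *range* is $\Delta=\sup\{d_\omega(x,y)-d_\omega(x,y')\}$, taken over $\omega,x,y,y'$.

In Safe-1-KLSS, $\omega$ is trivial and $y=(J,\tau)$. In the setting of Eq. (2), $\omega=J$ and $y=\tau$. The other OLSS margins and Reach-Maxmargin solving (Brown & Sandholm, 2017) also have this form once the smallest gift is subtracted. In each case, the algorithm's guarantee rests on $M(x)\ge0$.

To see what goes wrong with a fixed factor, let $P_1$ switch to a new action with probability $x\in[0,1]$. The action gains $q\in(0,1)$ against the best response to the blueprint. It loses $1-q$ against a mistake whose gift is $1/2$. Then

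$$M(x)=qx-(x-\tfrac12)^+,\qquad M^2(x)=qx.$$

With the factor two, $P_1$ chooses $x=1$ however small $q$ is, and loses $1/2-q$ when $q<1/2$. Drawing the factor before the search does not help.

**Proposition 4.2.** *Suppose that $P_1$ draws $\eta$ from the law of $V$ and plays an $\eta$-solution. The resulting mixed strategy satisfies $M\ge0$ in every local problem if and only if $\mathbb EV\le1$.*

### 4.2. Hidden Scaling

In Eq. (3), the opponent's option may depend on $V$, whereas $P_1$ must use one strategy for all values of $V$. Let $V$ be a fair coin on $\{1,2\}$ in the example above. Then

$$M^V(x)=qx-\tfrac12(x-\tfrac12)^+.$$

Now $P_1$ goes beyond $x=1/2$ only if $q\ge1/2$, which is exactly when doing so is safe. The following theorem shows that this holds in general.

**Theorem 4.3.** *Let $\delta(V)=\sup_{t>1}\{\Pr(V\ge t)-1/t\}$.*

1. *Every $V$-solution $x$ of a local problem satisfies $M(x)\ge-\delta(V)\Delta$. Hence, if every hand plays a $V$-solution of its Safe-1-KLSS problem and all ranges are at most $\Delta$, then $e(\sigma_1')\le e(\sigma_1)+\delta(V)\Delta$.*
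2. *For every $\gamma>0$, there is a $2\times2$ game with $\Delta=1$ whose unique $V$-solution raises exploitability by at least $\delta(V)-\gamma$.*

*In particular, hidden scaling of Safe-1-KLSS is safe in all games if and only if*

$$\Pr(V\ge t)\le1/t\quad\text{for all }t>1.\tag{4}$$

All proofs are given in Appendix A. We remark on three consequences.

**Fixed factors.** For $\eta>1$, the worst-case loss is exactly $(1-1/\eta)\Delta$. For the default factor, it is $\Delta/2$.

**Safe factors.** The fair coin satisfies Eq. (4), although its mean is $3/2$. So does the St. Petersburg factor, which starts at one and doubles until a fair coin first shows tails. The factor $1/U$ stochastically dominates every safe factor.

**Nothing is left unspent.** Suppose that the gains are affine and $V=1/U$. If the segment from $x^0$ to the solution $x$ extends beyond $x$ within $X$, then $M(x)=0$ exactly.

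Hidden scaling does not enlarge the safe set $\{M\ge0\}$. It selects a different point of that set. Safe-1-KLSS stops where $M$ peaks, which suits the case in which all hands spend the gift. Hidden scaling can continue up to the boundary, which pays when they do not.

### 4.3. Keeping Part of the Margin

A zero margin guarantees no progress. The next theorem gives the exact trade-off between scaling and progress.

**Theorem 4.4.** *Let $V\ge1$ and $\theta\in(0,1]$. The bound $M(x)\ge(1-\theta)M^*$ holds for every $V$-solution of every local problem if and only if*

$$\Pr(V\ge t)\le\frac{\theta}{t-1+\theta}\quad\text{for all }t>1.\tag{5}$$

The largest such factor is $V_\theta=1+\theta(1/U-1)$. Its mean is infinite for every $\theta>0$. Thus an arbitrarily small share of the margin pays for an infinite expected gift.

Gadget games are usually solved approximately. A slightly smaller factor keeps the resulting error linear.

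**Proposition 4.5.** *Let $\theta<1$ and $\Pr(V>t)\le\theta/t$ for all $t\ge1$. If $M^V(x)\ge\max_XM^V-\epsilon$, then $M(x)\ge-\epsilon/(1-\theta)$.*

## 5. Safe Fixed Factors

In this section, we return to fixed factors. When the margin averages over the opponent's hands, as in Eq. (2), these hands already differ in how much a mistake costs them. This variation is hidden from $P_1$, just as $V$ is.

**Definition 5.1.** A local problem is *$W$-spread* if $\omega=(\omega',W)$, where $W\ge0$ is independent of $\omega'$, and

$$d_\omega=d_{\omega'},\qquad R_\omega=WR_{\omega'},\qquad\min_yR_{\omega'}(y)=0.$$

Every local problem is 1-spread, so the following result contains Theorem 4.3.

**Theorem 5.2.** *Let*

$$\delta(V,W)=\sup_{t>0}\{\Pr(VW\ge t)-\Pr(W/U\ge t)\}.$$

*Every $V$-solution $x$ of a $W$-spread problem satisfies $M(x)\ge-\delta(V,W)\Delta$. For every $\gamma>0$, there is a $W$-spread game with two actions per player and $\Delta=1$ whose unique $V$-solution raises exploitability by at least $\delta(V,W)-\gamma$.*

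Call a fixed factor $\eta$ *safe for $W$* if $\delta(\eta,W)=0$. By Eq. (2), OLSS-I with such a factor is safe whenever the opponent has not acted before $S$ and every hand's problem is $W$-spread.

**Corollary 5.3.**

1. *If $\Pr(W\le w)=w^\alpha$ on $[0,1]$ with $\alpha>0$, then $\eta$ is safe for $W$ if and only if $\eta\le(1+\alpha)^{1/\alpha}$. For uniform $W$, the threshold is exactly two.*
2. *If $W$ is uniform on $\{1/n,2/n,\dots,1\}$, then $\delta(2,W)\le1/n$.*
3. *If $\Pr(W>0)>0$, no $\eta>\mathrm e\approx2.718$ is safe for $W$. By part 1 with $\alpha\to0$, this constant cannot be lowered.*

The hypothesis of part 1 is $\alpha$-unimodality of the gifts in the sense of Olshen & Savage (1970). The case $\alpha=1$ has a simple reading. Khinchin's theorem (Feller, 1971, Section V.9) states that a law on $[0,\infty)$ with a non-increasing density is the law of $WZ$, for independent $W$ uniform on $(0,1)$ and $Z\ge0$. Suppose that each opponent hand faces one binary decision, and label its actions as the best response and the mistake. If the cost of the mistake has a non-increasing density conditional on the gains $d_\omega$, the problem is spread by a uniform variable. In other words, doubling is safe when small mistakes are at least as common as large ones. We do not claim that the poker benchmarks of Liu et al. (2023) satisfy this hypothesis.

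## 6. Scaling When the Use of the Gift Is Unknown

The motivation for scaling is that only some hands use the gift. In this section, we model that situation and find the best guarantee available to a safe method.

Fix a local problem with a polytope $X$, affine gains and trivial $\omega$. In the game $\Gamma_k$, chance deals $P_1$ one of many equally likely hands, and $P_2$ chooses $y$ without seeing it. A fraction $1/k$ of the hands is *active* and receives $d(x,y)+R(y)$. The other hands receive $R(y)$ whatever they do. An active hand faces the same local problem for every $k$.

An *order-1 rule* is a map from local problems to strategies. If it returns $x$, it lowers exploitability in $\Gamma_k$ by

$$\min_y\{d(x,y)/k+R(y)\}=M^k(x)/k.$$

Safety in $\Gamma_1$ forces $M(x)\ge0$, and by Eq. (1) this condition gives safety in all games. The best safe rule tuned to a known $k$ therefore attains

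$$\mathrm{OPT}_k=\max\{M^k(x):x\in X,\ M(x)\ge0\}.$$

We say that a safe rule has *share* $c$ up to $K$ if, in every such local problem, $M^k(x)\ge c\,\mathrm{OPT}_k$ for all integers $1\le k\le K$.

**Theorem 6.1.** *Let $K,L\ge2$ be integers.*

1. *Safe-1-KLSS has share $1/K$ and no more, even when $X$ is an interval.*
2. *When $X$ is an interval, hidden scaling with $V_{1/2}=(1+1/U)/2$ has share $1/2$ for every $K$. No safe rule has share above $K/(2K-1)$ on intervals.*
3. *For general $X$, some safe rule has share $1/(2L)$ whenever $K\le L^L$. No safe rule has share above $3/L$ whenever $K\ge L^{2L}$. Hence the optimal share is $\Theta(\log\log K/\log K)$.*

The rule in part 3 is not a single gadget. For $i=1,\dots,L$, it computes a strategy $x_i$ attaining $\mathrm{OPT}_{L^i}$, which is a linear program over the order-1 subgame. It then plays

$$\bar x=x^0+\frac1{2L}\sum_{i=1}^L(x_i-x^0).\tag{6}$$

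## 7. Gadget Games and Examples

A hidden factor with finite support requires one change to the gadget game of Liu et al. (2023). A new root chance node draws $V$. Below it is one copy of the old gadget for each value of $V$, with the gifts multiplied by that value. The information sets of $P_2$ are separate in different copies, and those of $P_1$ span all copies. This is an ordinary zero-sum game, so the same solvers apply.

For example, let $V$ take values in $\{1,2,\dots,2^L\}$, the powers of two, with $\Pr(V\ge2^i)=\theta2^{-i}$ for $1\le i\le L$ and $\theta<1$. The gadget has $L+1$ copies and satisfies the conditions of both Theorem 4.4 and Proposition 4.5.

The following game gives the last column of Table 1. Chance deals $P_1$ one of $K\ge3$ equally likely hands, and $P_1$ chooses an old or a new action. Without seeing anything, $P_2$ either passes or guards against one hand. Let $\kappa=1/(K-1)$. The old action pays $P_1$ zero. The new action pays $-\kappa$ if her hand is guarded and $1$ otherwise. In addition, $P_2$ pays her $\kappa$ whenever he guards. The blueprint always takes the old action.

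If every hand takes the new action with probability $x$, passing concedes $x$ and guarding concedes $x+\kappa(1-x)$. The value of the game is 1, so the exploitability is $1-x$. Each hand has the margin

$$M(x)=\min\{x,\kappa(1-x)\}=x-\tfrac{K}{K-1}\big(x-\tfrac1K\big)^+.\tag{7}$$

The left derivative of $M^V$ is $1-\frac K{K-1}\Pr(V<Kx)$. A fixed factor $\eta\le K$ therefore gives $x=\eta/K$, and the fair coin gives $x=2/K$. The factor $V_\theta$ gives $x=1/K+\theta(1-1/K)$. In particular, $1/U$ removes all the exploitability, whereas any fixed factor removes a vanishing part of it as $K$ grows.

## 8. Conclusions and Future Work

We determined exactly which scale factors keep Safe-1-KLSS safe. A factor known to the searching player must have mean at most one. A hidden factor only needs the tail bound of Eq. (4). The same formula shows that two is the exact threshold for uniformly spread gifts, and that no spread raises the threshold above $\mathrm e$. When the fraction of hands that use the gift is unknown, we gave safe rules with optimal shares, up to a constant factor in the general case.

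Three questions remain open: 1) how does hidden scaling perform in poker and Mahjong? 2) how should it be combined with nested and depth-limited search? 3) can a single gadget, solved without side constraints, attain the share in part 3 of Theorem 6.1?

## A. Proofs

### A.1. A Representation of the Margin

**Lemma A.1.** *Fix a $W$-spread problem and $x\in X$. There are a number $D$ and a measure $\mu$ on $(0,\infty)$ of total mass at most $\Delta$ such that, for every $u\ge0$ and every random variable $G\ge0$ independent of $\omega'$,*

$$\mathbb E\min_y\{u\,d_{\omega'}(x,y)+GR_{\omega'}(y)\}=Du-\int\mathbb E(u-Gb)^+\,\mu(db).\tag{8}$$

*Proof.* Fix $\omega'$. The function $h(u)=\min_y\{u\,d_{\omega'}(x,y)+R_{\omega'}(y)\}$ is concave and piecewise linear on $[0,\infty)$, and $h(0)=0$. Let $D_{\omega'}$ be its first slope, and let its slope drop by $c_i>0$ at the breakpoint $b_i>0$. Every slope is one of the numbers $d_{\omega'}(x,y)$, so $\sum_ic_i\le\Delta$. For $g>0$,

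$$\min_y\{u\,d_{\omega'}(x,y)+gR_{\omega'}(y)\}=g\,h(u/g)=D_{\omega'}u-\sum_ic_i(u-gb_i)^+.$$

The two outer expressions also agree at $g=0$, by continuity. Let $D=\mathbb ED_{\omega'}$ and $\mu(B)=\mathbb E\sum_ic_i\mathbf 1\{b_i\in B\}$, and take expectations. □

Let $f(u)$ denote Eq. (8) with $G=VW$. Concavity of the gains and $d(x^0,y)=0$ give

$$f(u)\le M^V\big(x^0+u(x-x^0)\big)\ \text{ for }u\in[0,1],\qquad f(1)=M^V(x).\tag{9}$$

For affine gains, equality holds for all $u\ge0$ that keep the argument in $X$. By dominated convergence, the left derivative of $f$ is

$$f'_-(u)=D-\int\Pr(VWb<u)\,\mu(db).\tag{10}$$

Since $(1-z)^+=\Pr(z<U)$ for $z\ge0$, Eq. (8) with $G=W$ and $u=1$ gives

$$M(x)=D-\int\Pr(Wb<U)\,\mu(db).\tag{11}$$

The lower bounds use the following *test problem* $T(q,t)$. Let $X=[0,1]$, $x^0=0$ and $Y=\{y_0,y_1\}$, with

$$d(x,y_0)=qx,\quad R(y_0)=0,\qquad d(x,y_1)=(q-1)x,\quad R(y_1)=W/t.$$

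It has $\Delta=1$ and $M^V(x)=qx-\mathbb E(x-VW/t)^+$. It arises from the game in which $P_2$ privately observes $W$, the players move simultaneously, and $P_1$ receives $d+R$. In this game, playing $x$ raises exploitability by exactly $-M(x)$.

### A.2. Proof for Theorems 4.3 and 5.2

*Proof.* Let $x$ be a $V$-solution. By Eq. (9), $f(u)\le f(1)$ on $[0,1]$, so $f'_-(1)\ge0$. That is,

$$D\ge\int\Pr(VWb<1)\,\mu(db).\tag{12}$$

Substituting this into Eq. (11) gives

$$M(x)\ge-\int\big[\Pr(VW\ge1/b)-\Pr(W/U\ge1/b)\big]\,\mu(db).$$

The integrand is at most $\delta(V,W)$. This number is non-negative, because both probabilities in its definition vanish as $t\to\infty$. Hence $M(x)\ge-\delta(V,W)\Delta$.

For the converse, choose $t$ such that $p=\Pr(VW\ge t)$ and $p'=\Pr(W/U\ge t)$ satisfy $p-p'\ge\delta(V,W)-\gamma/2$. Take $T(q,t)$ with $q=1-p+\gamma/2$. On $(0,1]$, the left derivative of $M^V$ is at least $q-(1-p)>0$. So $x=1$ is the unique $V$-solution, and

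$$M(1)=q-(1-p')\le-\delta(V,W)+\gamma.$$

This proves Theorem 5.2.

For $W=1$, we have $\Pr(1/U\ge t)=\min(1,1/t)$, so $\delta(V,1)=\delta(V)$. Together with Eq. (1), this proves Theorem 4.3.

Finally, let $W=1$ and $V=1/U$, with affine gains. Then $f$ is differentiable for $u>0$, and Eqs. (10) and (11) give $f'(1)=M(x)$. If the segment extends beyond $x$, then $u=1$ is an interior maximum of $f$. Hence $M(x)=0$, as remarked in Section 4.2. □

### A.3. Proof for Proposition 4.2

*Proof.* Let $x_\eta$ be the chosen $\eta$-solution, so that $M^\eta(x_\eta)\ge M^\eta(x^0)=0$. The strategy played is $\bar x=\mathbb Ex_V$. The function $M^\eta(x)$ is jointly concave in $(\eta,x)$ and non-decreasing in $\eta$. If $\mathbb EV\le1$, Jensen's inequality gives $M(\bar x)\ge M^{\mathbb EV}(\bar x)\ge0$.

If $\mathbb EV>1$, choose $t$ with $\mathbb E\min(V,t)>1$. In $T(q,t)$ with $W=1$ and $0<q<1$, the unique $\eta$-solution is $\min(\eta/t,1)$. So $\bar x>1/t$, and $\bar x$ does not depend on $q$. Therefore $M(\bar x)=q\bar x-(\bar x-1/t)<0$ for small $q$. □

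### A.4. Proof for Theorem 4.4

*Proof.* Assume Eq. (5), and let $x$ be a $V$-solution. Apply Lemma A.1 with $W=1$, and write $p(b)=\Pr(V\ge1/b)$. All integrals below are over $0<b<1$, since $V\ge1$ makes the integrands vanish elsewhere. Eqs. (12) and (11) read

$$D\ge\int(1-p)\,d\mu,\qquad M(x)=D-\int(1-b)\,d\mu.\tag{13}$$

Let $x^*$ maximize $M$, and put $m_\omega=\min_y\{d_\omega(x^*,y)+R_\omega(y)\}$. Then $\mathbb Em_\omega=M^*$ and $d_\omega(x^*,y)\ge m_\omega-R_\omega(y)$. For $\lambda\in[0,1]$, optimality of $x$, concavity of the gains and Lemma A.1 give

$$\begin{aligned}M^V(x)&\ge M^V\big((1-\lambda)x+\lambda x^*\big)\\&\ge\lambda M^*+\mathbb E\min_y\{(1-\lambda)d_\omega(x,y)+(V-\lambda)R_\omega(y)\}\\&=\lambda M^*+(1-\lambda)D-\int\mathbb E\big(1-Vb-\lambda(1-b)\big)^+\,d\mu.\end{aligned}$$

Equality holds at $\lambda=0$, so the right derivative of the last line at $0$ is non-positive. This says that

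$$M^*\le D-\int(1-b)(1-p)\,d\mu.\tag{14}$$

Combining Eqs. (13) and (14),

$$\begin{aligned}M(x)-(1-\theta)M^*&\ge\theta D-\int(1-b)\big[\theta+(1-\theta)p\big]\,d\mu\\&\ge\int\big[\theta b-p\,(1-b+\theta b)\big]\,d\mu.\end{aligned}$$

The last integrand is non-negative by Eq. (5) at $t=1/b$.

Conversely, suppose that $p=\Pr(V\ge t)>\theta/(t-1+\theta)$ for some $t>1$. In $T(q,t)$ with $W=1$ and $q>1-p$, the unique $V$-solution is $x=1$. We have $M(1)=q-1+1/t$ and $M^*\ge M(1/t)=q/t$. As $q\downarrow1-p$,

$$M(1)-(1-\theta)\frac qt\ \longrightarrow\ \frac{\theta-p(t-1+\theta)}t<0.$$

So the guarantee fails for some $q$. □

### A.5. Proof for Proposition 4.5

*Proof.* Apply Lemma A.1 with $W=1$, and let $m(u)$ be Eq. (8) with $G=1$. Then $m(0)=0$ and $m(1)=M(x)$. Let $V'$ equal $1$ with probability $1-\theta$ and $1/U$ otherwise. By assumption, $V'$ stochastically dominates $V$. Since $\Pr(b/U<u)=(u-b)^+/u$, Eq. (10) gives

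$$f'_-(u)\le D-\int\Pr(V'b<u)\,\mu(db)=(1-\theta)\,m'_-(u)+\theta\,\frac{m(u)}u.$$

Suppose that $m(1)<0$, and let $u_0$ be the largest zero of $m$ in $[0,1]$. Then $m\le0$ on $[u_0,1]$, and integration yields $f(1)-f(u_0)\le(1-\theta)m(1)$. By Eq. (9), the left side is at least $-\epsilon$. □

### A.6. Proof for Corollary 5.3

*Proof.* **Part 1.** We have $\Pr(\eta W\ge t)=(1-(t/\eta)^\alpha)^+$ and

$$\Pr(W/U\ge t)=\mathbb E\min(1,W/t)=\begin{cases}1-\dfrac{t^\alpha}{1+\alpha},&t\le1,\\[2mm]\dfrac{\alpha}{(1+\alpha)t},&t\ge1.\end{cases}$$

For small $t$, the first probability is at most the second only if $\eta^\alpha\le1+\alpha$. By monotonicity in $\eta$, it remains to check $\eta^\alpha=1+\alpha$. The two probabilities then agree for $t\le1$. For $t\ge1$, we need $t-t^{1+\alpha}/(1+\alpha)\le\alpha/(1+\alpha)$. This is an equality at $t=1$, and the left side is decreasing for $t\ge1$.

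**Part 2.** Write $W=\lceil nW'\rceil/n$ with $W'$ uniform on $(0,1)$. Then $W'\le W\le W'+1/n$. By part 1,

$$\Pr(2W\ge t)\le\Pr(2W'\ge t)+\tfrac1n\le\Pr(W'/U\ge t)+\tfrac1n\le\Pr(W/U\ge t)+\tfrac1n.$$

**Part 3.** For $w>0$ and $u\in(0,1)$,

$$\int_0^\infty\big(\mathbf 1\{w/u\ge t\}-\mathbf 1\{\eta w\ge t\}\big)\frac{dt}t=-\ln(\eta u).$$

The absolute value of the integrand has integral $|\ln(\eta u)|$, which is integrable in $u$. Fubini's theorem therefore gives

$$\int_0^\infty\big[\Pr(W/U\ge t)-\Pr(\eta W\ge t)\big]\frac{dt}t=(1-\ln\eta)\Pr(W>0).$$

If $\eta$ is safe for $W$, the left side is non-negative, so $\eta\le\mathrm e$. □

### A.7. Proof for Theorem 6.1

*Proof.* Translate $X$ so that $x^0=0$. The gains are then linear. Each $M^k$ is concave, $M^k$ is non-decreasing in $k$, and

$$M^k(x/s)=M^{ks}(x)/s\qquad(s\ge1).\tag{15}$$

In particular, $M^k(z)=kM(z/k)$, so $\mathrm{OPT}_k\le kM^*$.

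**Part 1.** A maximizer $x$ of $M$ satisfies $M^k(x)\ge M^*\ge\mathrm{OPT}_k/k$. For tightness, take the problem with the margin in Eq. (7). Every $x\in[0,1]$ is safe there, and $M^K(x)=x$. So $\mathrm{OPT}_K=1$, while Safe-1-KLSS chooses $x=1/K$.

**Part 2.** In the same problem, $\mathrm{OPT}_1=1/K$. Any $x$ thus has share at most

$$\min\Big\{x,\ \frac{K(1-x)}{K-1}\Big\}\le\frac K{2K-1}.$$

For the guarantee, let $x$ be a $V$-solution with $V=V_{1/2}$. By Theorem 4.4, $M(x)\ge M^*/2$. If $M^*=0$, then $\mathrm{OPT}_k=0\le M^k(x)$. Otherwise, orient the interval so that $M$ is positive somewhere to the right of $0$. By concavity, $M$ is negative to the left of $0$. So $x\ge0$, and it suffices to compare $x$ with each $z>0$ satisfying $M(z)\ge0$.

Concavity also gives $M>0$ on $(0,z)$. Apply Lemma A.1 at $z$. Since $V\ge1/(2U)$, Eq. (10) yields, for $0<u<1/2$,

$$f'_-(u)\ge D-\int\Big(1-\frac b{2u}\Big)^+\mu(db)=\frac{M(2uz)}{2u}>0.$$

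So $M^V$ is strictly increasing on $[0,z/2]$, and $x\ge z/2$.

If $x\le z$, concavity gives $M^k(x)\ge(x/z)M^k(z)\ge M^k(z)/2$. If $x>z$, then $x/k$ lies between $z/k$ and $x$. Hence

$$M(x/k)\ge\min\{M(z/k),M(x)\}\ge\min\{M(z/k),M^*/2\}\ge M(z/k)/2.$$

Multiplying by $k$ gives $M^k(x)\ge M^k(z)/2$.

**Part 3.** The point $\bar x$ in Eq. (6) is a convex combination of safe points, so it is safe. Given $k\le L^L$, choose $i\in\{1,\dots,L\}$ with $L^{i-1}\le k\le L^i$. Write

$$\bar x=\frac12\cdot\frac{x_i}L+\frac12\cdot\frac{\sum_{j\ne i}x_j}L.$$

The point $\sum_{j\ne i}x_j/L$ is again a convex combination of safe points, so $M^k\ge M\ge0$ there. By concavity and Eq. (15),

$$M^k(\bar x)\ge\frac{M^{kL}(x_i)}{2L}\ge\frac{\mathrm{OPT}_{L^i}}{2L}\ge\frac{\mathrm{OPT}_k}{2L}.$$

For the upper bound, give $P_1$ a blueprint action and $L$ further actions $j=1,\dots,L$. Give $P_2$ the options $y_0,\dots,y_L$, with

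$$d(j,y_0)=L^j,\quad R(y_0)=0,\qquad d(j,y_i)=L^j\mathbf 1\{j\le i\},\quad R(y_i)=L^{-i-1}\quad(i\ge1).$$

All gains are non-negative, so every strategy is safe. Let $k_j=L^{2j}\le K$. At scale $k_j$, action $j$ obtains at least $L^j$ against $y_0$ and against every $y_i$ with $i\ge j$. Against $y_i$ with $1\le i<j$, it obtains $L^{2j-i-1}\ge L^j$. Hence $\mathrm{OPT}_{k_j}\ge L^j$.

Any strategy $x$ gives some action $i\in\{1,\dots,L\}$ probability at most $1/L$. Against $y_i$ at scale $k_i$, that action contributes at most $L^{i-1}$. The lower actions together contribute at most $L^{i-1}$, and the gift contributes $L^{i-1}$. So

$$M^{k_i}(x)\le3L^{i-1}\le\frac3L\,\mathrm{OPT}_{k_i}.$$

The least $L$ with $L^L\ge K$ and the greatest $L$ with $L^{2L}\le K$ are both $\Theta(\log K/\log\log K)$, which completes the proof. □
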